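# Boosting without Re-scaling: Lower Bounds for Arbitrary Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting can be regularized by controlling its step sizes or by re-scaling the current estimator. Re-scaling with truncation gives the numerical convergence rate $k^{-1}$ and a bounded $\ell_1$ norm, while the known guarantees for step-size control are slower. We prove that no choice of step sizes closes this gap, even one made with full knowledge of the problem. For the square loss, we construct a normalized dictionary and a combination of two of its elements on which every sequence of real step sizes leaves an error of order at least $k^{-3/4}$. The $\ell_1$ norm must also grow polynomially in the inverse error. For the logistic loss, we determine the exponents exactly. Up to logarithmic factors, the best numerical rate over nonnegative step sizes is $k^{-1/3}$, and the best learning rate from $m$ samples, over all descent step sizes and stopping times, is $m^{-1/4}$. Re-scaling with truncation attains $k^{-1}$ and $m^{-1/2}$ on the same problems.

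**Keywords:** learning theory, boosting, greedy expansions, re-scaling, early stopping, lower bounds

## 1. Introduction

Boosting builds an estimator by repeatedly adding a multiple of the weak learner along which the risk falls fastest (Mason et al., 2000; Friedman, 2001). Many of its variants differ only in how this multiple is chosen. They include exact line search, shrinkage, $\varepsilon$-boosting and the truncated line search of Zhang and Yu (2005). Small steps with early stopping are often regarded as a substitute for an $\ell_1$ constraint (Rosset et al., 2004).

A second group of variants also shrinks the previous estimator at each iteration (Barron et al., 2008). Wang, Guo and Lin (2020) combine this *re-scaling* with truncation in their algorithm KReBooT. It has a controlled $\ell_1$ norm and the numerical rate $\mathcal O(k^{-1})$, and the proofs of these two facts use nothing about the weak learners except boundedness. They motivate re-scaling by comparison with the rate $\mathcal O(k^{-1/3})$ known for truncation alone.

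That comparison is between upper bounds. It leaves open whether a better analysis, or a better step-size rule, would make re-scaling unnecessary. For gradient descent, irregular schedules with occasional long steps do improve the exponent (Altschuler and Parrilo, 2023). For $L_2$-Boosting, changes of step size have raised the exponent of the squared error from about $0.36$ to about $0.61$. To our knowledge, the existing lower bounds all concern particular rules.

In this paper we prove lower bounds that hold for all step-size sequences simultaneously. The table gives the resulting worst-case rates, with logarithmic factors omitted.

| | best step sizes, no re-scaling | re-scaling with truncation |
|---|---|---|
| square loss, $k$ iterations | no faster than $k^{-3/4}$ | $k^{-1}$ |
| logistic loss, $k$ iterations | exactly $k^{-1/3}$ | $k^{-1}$ |
| logistic loss, $m$ samples | exactly $m^{-1/4}$ | $m^{-1/2}$ |

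The upper bounds in the table are known, and the three lower bounds are our contribution. The last row shows that the cost is statistical as well as computational. Early stopped boosting can need about $\varepsilon^{-4}$ samples where a structure constraint needs about $\varepsilon^{-2}$.

Section 2 defines the algorithms and recalls the upper bounds. Sections 3 and 4 state the results on numerical convergence and on learning rates, and compare them with earlier work. Section 5 contains the proofs.

## 2. Boosting with and without Re-scaling

Let $S$ be a set of weak learners and $\pm S=S\cup(-S)$. We consider two risks.

- *Square loss:* $\mathcal E(f)=\|y-f\|^2$ in a real Hilbert space, with $\|g\|\le1$ for $g\in S$.
- *Logistic loss:* $\mathcal E(f)=\mathbb E\,\ell(Yf(X))$, where $\ell(v)=\log(1+e^{-v})$, $Y\in\{\pm1\}$, and $|g|\le1$ for $g\in S$. The distribution may be an empirical one.

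The *edge* of $g$ at $f$ is $-\frac{d}{dt}\mathcal E(f+tg)|_{t=0}$. Starting from $f_0=0$, boosting repeats two steps.

*Step 1 (Selection).* Choose $g_k\in\pm S$ with the largest edge at $f_{k-1}$. Ties are broken arbitrarily.

*Step 2 (Update).* Put $f_k=(1-\alpha_k)f_{k-1}+\beta_kg_k$.

A *plain path* is any sequence obtained with $\alpha_k=0$ and $\beta_k\in\mathbb R$. It is a *forward path* if all $\beta_k\ge0$. It is a *descent path* if, in addition, no step increases the risk being minimized. We do not restrict how the $\beta_k$ are computed. We write $\|f\|_{\ell_1}$ for the $\ell_1$ norm of the coefficient vector of $f$. For an iterate, these are the accumulated coefficients.

The following bounds are the benchmarks. Part (a) is the argument of Zhang and Yu (2005). Part (b) is the classical bound for the method of Frank and Wolfe (1956), which corresponds to KReBooT with a fixed radius.

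**Lemma 1.** *Let $\|h\|_{\ell_1}\le B$ and $\Delta_k=\mathcal E(f_k)-\mathcal E(h)$.*

*(a) If $\alpha_k=0$ and $\beta_k$ is found by line search on $[0,\beta]$, where $0<\beta\le B$, then $\|f_k\|_{\ell_1}\le k\beta$ and*
$$\Delta_k\le \frac{B\,\mathcal E(0)}{k\beta}+k\beta^2 .$$

*(b) If $\alpha_k=2/(k+1)$ and $\beta_k$ is found by line search on $[-\alpha_kB,\alpha_kB]$, then $\|f_k\|_{\ell_1}\le B$ and $\Delta_k\le16B^2/(k+1)$.*

*Proof.* The norm bounds follow by induction. Both risks are convex and satisfy $\mathcal E(f+d)\le\mathcal E(f)+\mathcal E'(f)d+\|d\|_{\ell_1}^2$.

In (a), convexity shows that the largest edge at $f_j$ is at least $\Delta_j/(B+j\beta)$. Comparison with the step $\beta$ gives
$$(B+j\beta)\Delta_{j+1}\le(B+(j-1)\beta)\Delta_j+(B+j\beta)\beta^2,$$
and we sum over $j<k$. In (b), comparison with the step $\alpha_kB$ gives $\Delta_k\le(1-\alpha_k)\Delta_{k-1}+4\alpha_k^2B^2$, and induction finishes the proof. ∎

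## 3. Numerical Convergence without Re-scaling

Our first result concerns $L_2$-Boosting. A single problem works for all step sizes and all iterations.

**Theorem 2.** *There exist constants $B,c>0$, a Hilbert space, a set $S$ of unit vectors and a unit vector $y$ with the following properties. The vector $y$ is a combination of two elements of $S$ with $\|y\|_{\ell_1}=B$. Along every plain path the maximum in Step 1 is attained, and*
$$\|y-f_k\|^2\ \ge\ c\,\max\left\{k^{-3/4},\ (1+\|f_k\|_{\ell_1})^{-6}\right\}\qquad\text{for all }k\ge1 .$$

Thus reaching error $\varepsilon$ takes order $\varepsilon^{-4/3}$ iterations and an $\ell_1$ norm of order $\varepsilon^{-1/6}$, or more. By Lemma 1(b), re-scaling needs only $\mathcal O(\varepsilon^{-1})$ iterations and norm $B$. Neither advantage of KReBooT can be obtained through step sizes alone.

In approximation theory, plain paths are called greedy expansions. We quote earlier exponents for the squared error. For exact line search, Sil'nichenko (2004) proved an exponent of about $0.364$. After lower bounds by Livshits and Temlyakov (2003) and Livshits (2009), Klusowski and Siegel (2023) showed that it is sharp. Other step sizes give exponents approaching $1/2$ (Temlyakov, 2007) and $4/7$ (Nelson and Temlyakov, 2013). Klusowski and Siegel obtain about $0.61$ as the shrinkage factor tends to zero, and note that their lower-bound construction fails for small factors. Berná (2026) studies the stagnation caused by rapidly decaying steps.

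Theorem 2 caps every such improvement at $3/4$. We do not determine the best exponent for the square loss, which lies between about $0.61$ and $0.75$.

The space in Theorem 2 is not separable, because it accommodates a continuum of step-size sequences. For a given rule, a finite problem suffices.

**Corollary 3.** *Fix $k$ and a deterministic rule that computes $\beta_j$ from $k$, $B$ and the inner products among $y,g_1,\dots,g_j$. There is a least squares problem with $k+2$ observations $y_i=1$ and at most $k+2$ weak learners of unit empirical norm, such that $\|y\|_{\ell_1}=B$ and, for some way of breaking ties, the error after $k$ iterations is at least $ck^{-3/4}$.*

To see this, run the rule on the problem of Theorem 2 and keep only the selected weak learners and the two that represent $y$. Then map their span isometrically into $\mathbb R^{k+2}$ with the empirical inner product, sending $y$ to $(1,\dots,1)$.

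For the logistic loss we obtain the exact exponent.

**Theorem 4.** *There is $c>0$ such that the following holds for all large $k$. There exist a finitely supported distribution, at most $2k$ weak learners with values in $[-1,1]$, and a multiple $f^*$ of one weak learner with $\|f^*\|_{\ell_1}\le\log^2k$, such that every forward path for the logistic risk satisfies*
$$\min_{j\le k}\mathcal E(f_j)-\mathcal E(f^*)\ \ge\ c\,k^{-1/3}(\log k)^{-6}.$$

Lemma 1(a) with $\beta=(B/k^2)^{1/3}$ gives the upper bound $2(B^2/k)^{1/3}$ for $B\ge1$. Hence the exponent $1/3$ of the Zhang–Yu analysis, which uses only convexity and smoothness, is the best that nonnegative step sizes can achieve.

Both theorems concern selection by the edge, as in gradient boosting and KReBooT. Zhang and Yu minimize jointly over the weak learner and the step. That selection agrees with Step 1 in the setting of Theorem 2, but need not agree with it for the logistic loss.

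## 4. Learning Rate Analysis

Let $D$ be an independent sample of size $m$. Boosting is now run on the empirical logistic risk $\mathcal E_D$ and judged by the population risk $\mathcal E$. Computation is free, so the steps may be as small and as numerous as one likes.

Let $|S|=p$ and $\epsilon_m=\sqrt{\log(2p)/m}$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{\|f\|_{\ell_1}\le t}\big(\mathcal E(f)-\mathcal E_D(f)\big)\le3t\epsilon_m .$$
Combine this with Lemma 1(a), taking $k\beta=(B/\epsilon_m)^{1/2}$ and $k$ large. Early stopped truncated boosting then has expected excess risk $\mathcal O((B\epsilon_m)^{1/2})$ relative to the $\ell_1$ ball of radius $B$. By Lemma 1(b), re-scaling with truncation has $\mathcal O(B\epsilon_m)$ for every sufficiently large $k$. The square root in the first bound cannot be removed.

**Theorem 5.** *There is $c>0$ such that the following holds for all large $m$. There exist a distribution, at most $m$ weak learners with values in $[-1,1]$, and a multiple $f^*$ of one weak learner, such that $\|f^*\|_{\ell_1}\le\log^2m$ and $\mathcal E(f^*)$ is within $2m^{-1/2}$ of the infimum of $\mathcal E$ over all functions. With probability $1-o(1)$ as $m\to\infty$, every descent path for $\mathcal E_D$ satisfies*
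$$\inf_{k\ge0}\mathcal E(f_k)-\mathcal E(f^*)\ \ge\ c\,m^{-1/4}(\log m)^{-6}.$$

The event in Theorem 5 does not depend on the path. The bound therefore holds even if the step sizes and the stopping time are chosen with knowledge of the distribution. It covers exact line search, shrinkage, truncation and backtracking, with any method of validation.

For the square loss, Su, Li and Liu (2026) obtain the minimax rate for early stopping under the premise that the stopped estimator has an $\ell_1$ norm comparable to that of the target. Theorem 2 shows that, for general dictionaries, accurate iterates need not have this property even without noise. All of our results are worst-case statements over sets of weak learners. They do not exclude faster rates for particular kernels.

## 5. Proofs

### 5.1 Proof of Theorem 2

We first build a problem on which all paths with small steps are slow. We then enlarge its dictionary so that every path is forced to take small steps. Weak learners are also called *atoms* in this proof.

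#### 5.1.1 A problem that is hard for small steps

**Lemma 6.** *For every sufficiently small $\sigma>0$ there exist a Hilbert space $H_0$, a unit vector $y\in H_0$, a symmetric set $S_0\subset H_0$ of vectors of norm at most $\sigma$, and constants $c,C>0$ with the following properties. The maximum $J(r)=\max_{g\in S_0}\langle r,g\rangle$ is attained for every $r$. Every sequence*
$$r_0=y,\qquad r_{i+1}=r_i-s_iJ(r_i)g_i,\qquad g_i\in S_0,\quad\langle r_i,g_i\rangle=J(r_i),\quad 0<s_i\le3, \tag{1}$$
*satisfies, for every $n$,*

1. *$J(r_n)>0$ and $|\langle r_n,y\rangle|\le CJ(r_n)$;*
2. *$\langle r_n,g_i\rangle\ge-0.96\,J(r_n)$ for all $i<n$;*
3. *$\|r_n\|^2\ge c\max\{(n+1)^{-3/4},\ (1+\sum_{i<n}s_iJ(r_i))^{-6}\}$.*

*Proof.* We construct atoms of norm at most $2$ and prove the assertions for $0<s_i\le s_*$, where $s_*$ is small. Multiplying the atoms by $\sigma/2$, with $3\sigma^2/4\le s_*$, then gives the lemma. We use a small parameter $\epsilon$ and a large parameter $K$. Until the last paragraph of this proof, constants are independent of $j$, $\epsilon$, $K$ and $s_*$.

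*The atoms.* Put
$$A=\tfrac43,\qquad\rho=A^{-3},\qquad q=A^{-4},\qquad\phi=\frac{\rho+q}{1+\rho q},\qquad\lambda=\frac{1-\rho^2}{1+\rho q}.$$
There are unit vectors $u_0,u_1,\dots$ with $\langle u_i,u_j\rangle=\phi q^{|i-j|-1}$ for $i\ne j$. Indeed, the symbol of this Toeplitz matrix satisfies
$$1+2\phi\operatorname{Re}\frac{\zeta}{1-q\zeta}\ge1-\frac{2\phi}{1+q}>0\qquad(|\zeta|=1),$$
because $\phi<0.652$ and $(1+q)/2>0.658$.

Let $y=u_0$ and $b_i=q^i(u_i-\rho u_{i+1})$. Direct computation gives $\langle u_j,b_i\rangle=\lambda q^j\mu_{i-j}$, where $\mu_0=\mu_{-1}=1$ and
$$\mu_l=-\frac{A^2-1}{1-\rho^2}\in(-0.95,0)\quad(l\le-2),\qquad
\mu_l=\frac{(\rho+q)(1-\rho q)}{1-\rho^2}\,q^{2l-1}\in(0,\tfrac14)\quad(l\ge1).$$

Let $V_i=\operatorname{span}(u_0,\dots,u_i)$. Let $F_i$ be the orthogonal complement of $\operatorname{span}(u_i,u_{i+1})$ in $V_{i+1}$, and let $P_i$ be the orthogonal projection onto $F_i$. An atom *of type $i$* is a vector $b_i+v$ with $v\in F_i$ and $\|v\|\le\epsilon q^i$. The dictionary consists of these atoms and their negatives.

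The largest correlation of $r$ with an atom of type $i$ is
$$\Phi_i(r)=\langle r,b_i\rangle+\epsilon q^i\|P_ir\|.$$
Each type is a compact set and its atoms have norm at most $2q^i$, so $J$ is attained.

For $v$ as above we have
$$|\langle u_j,v\rangle|\le\epsilon q^{j-2}\qquad\text{for all }j. \tag{2}$$
This is clear for $j\le i+2$. For larger $j$ it follows from $\langle u_j,v\rangle=q^{j-i-2}\langle u_{i+2},v\rangle$.

*Correlations near one segment.* Say that $r$ is *near segment $j$* if
$$r=xu_j+x'u_{j+1}+\xi,\qquad x,x'\ge0,\quad x+x'>0,\quad\|\xi\|\le\epsilon q^j(x+x').$$
For such $r$ and an atom $g$ of type $i$, (2) gives
$$\langle r,g\rangle=\lambda q^j\big(x\mu_{i-j}+qx'\mu_{i-j-1}\big)+\mathcal O\big(\epsilon q^j(x+x')\big).$$
For small $\epsilon$, this has three consequences:

- $J(r)\asymp q^j(x+x')$, and so $|\langle r,y\rangle|\le CJ(r)$.
- Every atom of any type has correlation at least $-0.96J(r)$.
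- Every maximizer is an atom of type $j-1$, $j$ or $j+1$, rather than the negative of an atom.

Assertions 1 and 2 will follow once we show that each $r_n$ is near some segment.

*One stage.* We show that the sequence passes through stages $0,1,\dots$, where stage $j$ uses only atoms of type $j$. A stage need not end. The induction hypothesis is that, at the start of stage $j$, the selected atom has type $j$ and
$$r=T_ju_j+\xi_0,\qquad T_j>0,\quad\xi_0\in V_j,\quad\|\xi_0\|\le K\nu_j,\qquad\nu_j:=s_*q^{2j}T_j. \tag{3}$$
It holds for $j=0$ with $T_0=1$. We assume that $Ks_*$ is small compared with $\epsilon$.

During the stage, write $r=xu_j+x'u_{j+1}+\xi$ with $\xi\in F_j$. Initially $x=x_{\rm in}=T_j+\mathcal O(K\nu_j)$ and $x'=\mathcal O(K\nu_j)$.

A step of type $j$ has $v=\epsilon q^j\xi/\|\xi\|$ unless $\xi=0$. With $d=sJ(r)q^j$, it replaces $(x,x')$ by $(x-d,x'+\rho d)$. It replaces $\|\xi\|$ by at most $\max\{\|\xi\|-\epsilon d,\epsilon d\}$. As long as $r$ is near segment $j$ and $\|r\|\asymp T_j$, we have $d\le C\nu_j$. Consequently
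$$x'+\rho x=\rho T_j+\mathcal O(K\nu_j),\qquad\|\xi\|\le\max\{K\nu_j-\epsilon(x_{\rm in}-x),\,C\nu_j\}. \tag{4}$$
In particular, $\|\xi\|\le C\nu_j$ once $x\le T_j/2$.

Since $\mu_0=\mu_{-1}$ and $P_ju_{j+1}=P_{j+1}u_{j+1}=0$,
$$\Phi_j(r)-\Phi_{j+1}(r)=\lambda(1-\mu_1)q^jx+\mathcal O(\epsilon q^j|x|+q^j\|\xi\|).$$
So type $j$ can be selected only if $x\ge-C\|\xi\|$, and type $j+1$ only if $x\le C\|\xi\|$. After each step of type $j$ we therefore have $x\ge-C\nu_j$ and $x'\ge-CK\nu_j$. Absorb any negative parts of $x$ and $x'$ into the error term. By (4), the new residual is again near segment $j$ and has norm $\asymp T_j$. This justifies (4) throughout the stage.

Type $j-1$ does not return. At the start of the stage, $\Phi_j-\Phi_{j-1}\ge0$. Each step changes this difference by
$$sJ(r)\big(\langle b_j,b_{j-1}-b_j\rangle+\mathcal O(\epsilon q^{2j})\big)=sJ(r)q^{2j}\big(\rho q\lambda(1-\mu_{-2})+\mathcal O(\epsilon)\big)>0.$$

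The stage can thus end only by the selection of type $j+1$. At that time $x\le C\|\xi\|\le T_j/2$. Hence $|x|+\|\xi\|\le C_1\nu_j$, where $C_1$ does not depend on $K$. Put $T_{j+1}=x'$. By (4),
$$T_{j+1}=\rho T_j\big(1+\mathcal O(Ks_*q^{2j})\big).$$
So (3) holds for $j+1$ if $K\ge2C_1/(\rho q^2)$. We fix $\epsilon$, then $K$, and then $s_*$.

*The rate.* The last display gives $T_j\asymp\rho^j$, so $\|r\|^2\asymp A^{-6j}$ during stage $j$. In a completed stage $j$, the numbers $d\le C\nu_j$ sum to at least $T_j/2$. That stage therefore contains at least $cq^{-2j}=cA^{8j}$ steps. Its coefficients $sJ(r)=dq^{-j}$ sum to at least $cA^j$. Applying these two bounds to the last completed stage, if there is one, gives assertion 3. ∎

#### 5.1.2 Forcing small steps

Earlier lower bounds construct one trajectory, whose atoms contain a new orthogonal direction and a multiple of the current residual (Livshits and Temlyakov, 2003; Klusowski and Siegel, 2023). We borrow these two ingredients. Here they are arranged so that one dictionary responds to every possible history.

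Fix $\delta=10^{-3}$ and apply Lemma 6 with $\sigma\le\delta/10$. Let $\Gamma_0=\emptyset$. Form $\Gamma_{n+1}$ by adding to $\Gamma_n$ a new index for every triple $(t,g,v)$ such that
$$t\ge0,\qquad g\in S_0,\qquad v\in\ell_2(\Gamma_n)\text{ is finitely supported},\qquad t^2+\|v\|^2/\delta^2\le1.$$
Let $\Gamma=\bigcup_n\Gamma_n$. We work in $H_0\oplus\ell_2(\Gamma)\oplus\mathbb Re_*$, where $e_*$ is a unit vector.

To an index $\gamma$ with triple $(t,g,v)$ we attach the unit vector
$$tg+v+\tau e_\gamma,\qquad\tau=\sqrt{1-\|tg+v\|^2}. \tag{5}$$
Each triple has infinitely many indices. The set $S$ consists of the vectors (5) and the two vectors
$$a_\pm=\frac yB\pm\sqrt{1-B^{-2}}\,e_*,$$
where $B>\max\{1,C\}$ and $C$ is the constant of Lemma 6. Then $y=\frac B2(a_++a_-)$.

Since $\|tg+v\|\le\delta$, any $a$ of the form (5) satisfies
$$|\langle a,a'\rangle|\le3\delta\qquad\text{for all }a'\in\pm S\setminus\{\pm a\}. \tag{6}$$

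Let $R=r+z$, with $r\in H_0$ and $z\in\ell_2(\Gamma)$ finitely supported. Put
$$\Lambda(R)=\sqrt{J(r)^2+\delta^2\|z\|^2}.$$
This is a seminorm, and $\Lambda(R)\le\delta\|R\|$.

Suppose that $J(r)>0$. By the Cauchy–Schwarz inequality, every triple satisfies
$$t\langle r,g\rangle+\langle z,v\rangle\le tJ(r)+\langle z,v\rangle\le\Lambda(R). \tag{7}$$
Equality holds throughout exactly when
$$t=J(r)/\Lambda(R),\qquad\langle r,g\rangle=J(r),\qquad v=\delta^2z/\Lambda(R). \tag{8}$$
Call $a=tg+v+\tau e\in\pm S$, where $e=\pm e_\gamma$, *regular at $R$* if (8) holds and $\gamma\notin\operatorname{supp}z$. Regular atoms always exist.

A *chain of length $n$* is a sequence
$$R_0=y,\qquad R_{i+1}=R_i-s_i\Lambda_ia_i,\qquad0<s_i\le3\quad(i<n),$$
where $\Lambda_i=\Lambda(R_i)$, each $a_i=t_ig_i+v_i+\tau_ie_i$ is regular at $R_i$, and
$$|\langle R_{i+1},a_i\rangle|\le\Lambda_{i+1} \tag{9}$$
for $i\le n-2$. The chain is *closed* if (9) holds for all $i<n$.

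Write $R_i=r_i+z_i$ and $J_i=J(r_i)$. By (8),
$$r_{i+1}=r_i-s_iJ_ig_i,\qquad z_{i+1}=\theta_iz_i-s_i\Lambda_i\tau_ie_i,\qquad\theta_i=1-s_i\delta^2>0. \tag{10}$$
Thus $(r_i)$ has the form (1), and Lemma 6 applies to it.

**Lemma 7.** *At the end of a chain of length $n$, every $a\in\pm S$ other than $\pm a_{n-1}$ satisfies $\langle R_n,a\rangle\le\Lambda_n$. Equality holds exactly for the regular atoms.*

*Proof.* Lemma 6 gives $|\langle R_n,a_\pm\rangle|<J_n\le\Lambda_n$. Atoms whose index lies outside $\operatorname{supp}z_n$ are covered by (7) and (8). It remains to prove $|\langle R_n,a_i\rangle|<\Lambda_n$ for $i\le n-2$.

By (10), $\langle z_n,e_i\rangle<0$. Together with (7), this gives $\langle R_n,a_i\rangle<\Lambda_n$.

For the lower bound, define
$$Q_l=t_{i+1}J_l+\langle z_l,v_{i+1}\rangle+\langle R_l,a_i\rangle,\qquad i+1\le l\le n.$$
By (8) and (9), $Q_{i+1}=\Lambda_{i+1}+\langle R_{i+1},a_i\rangle\ge0$. For $l\ge i+1$, the vector $e_l$ is orthogonal to $v_i$, $v_{i+1}$ and $e_i$. Also $J_{l+1}\ge\langle r_{l+1},g_l\rangle\ge(1-s_l\sigma^2)J_l$. Using (10) and assertion 2 of Lemma 6, we obtain
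$$\begin{aligned}
Q_{l+1}-\theta_lQ_l&=t_{i+1}(J_{l+1}-\theta_lJ_l)+t_i\langle r_{l+1}-\theta_lr_l,g_i\rangle\\
&\ge s_lJ_l\big[t_{i+1}(\delta^2-\sigma^2)-t_i(0.96\,\delta^2+\sigma^2)\big].
\end{aligned}$$
Now $\Lambda_{i+1}\le(1+3\delta)\Lambda_i$ and $J_{i+1}\ge(1-3\sigma^2)J_i$, so $t_{i+1}\ge0.99\,t_i$. The bracket is therefore at least $t_i\delta^2(0.99^2-0.97)>0$. Hence $Q_n>0$. Finally, (7) gives $Q_n\le\Lambda_n+\langle R_n,a_i\rangle$. ∎

**Proof of Theorem 2.** We claim that, after each iteration $k\ge1$ of a plain path,
$$y-f_k=R_n-\beta a_n, \tag{11}$$
where $R_n$ ends a closed chain of length $n<k$, the atom $a_n$ is regular at $R_n$, and $\beta\in\mathbb R$. Moreover, the accumulated coefficients of $f_k$ are $s_i\Lambda_i$ on $a_i$ for $i<n$, and $\beta$ on $a_n$.

For $k=1$ this follows from Lemma 7 with $n=0$. Assume that it holds for $k$. The maximum in Step 1 is attained, since only finitely many indices lie in the support of the residual and all other indices are covered by (7). Let $a'$ be the next selected atom.

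If $a'=\pm a_n$, only $\beta$ changes. Otherwise, maximality of $a'$, closedness, Lemma 7 and (6) give
$$|\Lambda_n-\beta|\le\langle R_n-\beta a_n,a'\rangle\le\Lambda_n+3\delta|\beta|.$$
This forces $0\le\beta\le3\Lambda_n$.

If $\beta>0$, append $R_{n+1}=R_n-\beta a_n$ to the chain. Since $a'$ is a maximizer, Lemma 7 shows that it is regular at $R_{n+1}$ and that the longer chain is closed. We put $a_{n+1}=a'$.

If $\beta=0$, Lemma 7 shows that $a'$ is either regular at $R_n$ or equal to $\pm a_{n-1}$. In the first case we replace $a_n$ by $a'$. In the second we shorten the chain by one. This proves the claim.

From (11),
$$\|y-f_k\|^2\ge\|R_n\|^2-\Lambda_n^2\ge(1-\delta^2)\|r_n\|^2,\qquad\|f_k\|_{\ell_1}\ge\sum_{i<n}s_iJ_i .$$
Assertion 3 of Lemma 6 completes the proof. ∎

### 5.2 Proof of Theorem 4

The construction uses a triangular family of weak learners. Each one repairs one input and damages all later inputs. Triangular sign patterns appear in the lower bounds for AdaBoost of Mukherjee et al. (2013), where they force good comparators to have large norm. Here a good comparator of small norm is available, but its weak learner is not selected until the damage is done.

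Let $L$ be a large integer, $N=L^2$ and $\vartheta=1-1/L$. The input space consists of points $1,\dots,N$, a point $*$, and a cube $\{\pm1\}^n$. Off the cube the label is $+1$. On the cube it is a fair sign, independent of the input. The masses are
$$p_1=\tfrac14,\qquad p_i=L^{-6}(1+1/L)^{2-i}\quad(2\le i\le N),\qquad p_*=\eta:=p_N\asymp L^{-6}e^{-L}.$$
The remaining mass $\pi\ge2/3$ is spread uniformly over the cube.

Put $R_1=2$ and $R_j=2L+1$ for $j\ge2$. The weak learners are as follows.

- The function $h$ is the indicator of $\{1,\dots,N\}$.
- For $j\le N$, the function $\psi_j$ equals $1$ at $i<j$, $R_j$ at $j$, and $-\vartheta$ at $j<i\le N$. It equals $-1$ at $*$ and $0$ on the cube.
- For $l\le n$, the function $d_l$ equals the $l$-th coordinate on the cube, $b$ at $*$, and $0$ elsewhere. Here $b\in\{0,2L\}$ will be chosen later.

Dividing all weak learners by $2L+1$ puts their values in $[-1,1]$ and does not change the set of paths. We use the undivided functions in the proofs. After division, the comparator $f^*=Lh$ has $\ell_1$ norm $L(2L+1)$.

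Let $\mathcal E^*=\pi\log2$ be the infimum of $\mathcal E$ over all functions. Then $\mathcal E(f^*)-\mathcal E^*\le2e^{-L}$. If $w\in\mathbb R^n$ is the vector of coefficients of the $d_l$ in $f$, then
$$\mathcal E(f)-\mathcal E^*\ge\sum_{i=1}^Np_i\ell(f(i))+\eta\,\ell(f(*))+c\min\{\|w\|_2^2,\|w\|_2\}. \tag{12}$$
Indeed, the cube contributes $\pi\,\mathbb E\log\cosh(\langle w,\xi\rangle/2)$, where $\xi$ is uniform on the cube. Since $\mathbb E\langle w,\xi\rangle^4\le3\|w\|_2^4$, the Paley–Zygmund inequality gives $|\langle w,\xi\rangle|\ge\|w\|_2/2$ with probability at least $3/16$.

The next lemma allows perturbed masses, so that it also applies to the empirical risk. Write $s_i=1/(1+e^{f(i)})$, and let $Z$ be the sum of the coefficients of $\psi_1,\dots,\psi_N$ in $f$.

**Lemma 8.** *Consider a forward path for a logistic risk whose masses satisfy $|\hat p_i/p_i-1|\le L^{-3}$ for $i\in\{1,\dots,N,*\}$, with any distribution on the cube. Put $\omega=\hat p_*s_*$.*

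*(a) If some $-\psi_j$ is selected, then all edges at that iteration are at most $L\omega$.*

*(b) Until this first happens,*
$$\sum_{i=1}^Np_i\ell(f(i))+\eta Z\ge cL^{-6}e^{-L/2}.$$

*Proof.* The edge of $h$ is $W=\sum_{i\le N}\hat p_is_i>0$. The edge of $\psi_j$ is
$$M_j=W-\omega+(R_j-1)\hat p_js_j-(1+\vartheta)\sum_{i=j+1}^N\hat p_is_i,$$
and $-M_j\le\vartheta W+\omega$. If $-\psi_j$ has the largest edge $M$, then $W\le M\le\vartheta W+\omega$. Hence $M\le\omega/(1-\vartheta)=L\omega$, which is (a).

For (b), put
$$\kappa_j=(R_j-1)\hat p_j-(1+\vartheta)\sum_{i=j+1}^N\hat p_i.$$
With unperturbed masses and $j\ge2$, the last sum is $L(p_j-p_N)$, so $\kappa_j=p_j+(2L-1)p_N$. The perturbation changes this by at most $4L^{-2}p_j$. For large $L$ we therefore have
$$\kappa_1-\kappa_2=\hat p_1-\mathcal O(L^{-5}),\qquad\kappa_j-\kappa_{j+1}\ge\frac{p_j}{2L}\quad(2\le j<N),\qquad\kappa_N\ge L\eta. \tag{13}$$

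Suppose that, apart from the $\pm d_l$, only $\psi_1,\dots,\psi_t$ have been selected, where $0\le t<N$. Every point $t<i\le N$ has $f(i)=-\vartheta Z$. These points thus share a weight $s_i=s\ge1/2$, and
$$M_j=W-\omega+s\kappa_j\qquad(j>t).$$
By (13) and $\omega\le2\eta$, the edge $M_{t+1}$ exceeds both $W+\omega$ and every $M_j$ with $j>t+1$. It follows that the $\psi_j$ are first selected in increasing order. Neither $h$ nor any $-\psi_j$ is selected before $\psi_N$.

For $1\le t<N$, let $Z_t$ be the value of $Z$ just before $\psi_{t+1}$ is first used. At that moment
$$0\le M_{t+1}-M_t=(R_t-1)\hat p_t(s-s_t)-s(\kappa_t-\kappa_{t+1}),$$
and hence
$$s_t\le1-\frac{\kappa_t-\kappa_{t+1}}{(R_t-1)\hat p_t}.$$
For $t=1$ this gives $s_1=\mathcal O(L^{-5})$, so $2Z_1=f(1)\ge5\log L-\mathcal O(1)$. For $t\ge2$ it gives $1-s_t\ge1/(5L^2)$. Thus $f(t)\ge-\vartheta u$, where $u=\vartheta^{-1}\log(5L^2)$.

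Let $t\ge2$, let $x_t$ be the coefficient of $\psi_t$ at that moment, and put $Y=Z_t-x_t$. Coefficients never decrease, so $Y\ge Z_{t-1}$. Since $f(t)=R_tx_t-\vartheta Y$, we obtain
$$Z_t-u\ge\Big(1+\frac{\vartheta}{2L+1}\Big)(Y-u)\ge\Big(1+\frac{\vartheta}{2L+1}\Big)(Z_{t-1}-u).$$
For large $L$ we have $Z_1\ge u+1$. The logarithm of the growth factor is $\frac1{2L}+\mathcal O(L^{-2})$, and $t\le L^2$. Therefore $Z_t\ge ce^{t/(2L)}$.

Now let $t$ be the largest index selected so far, with $t=0$ if there is none. We have shown that $1+Z\ge ce^{t/(2L)}$. If $t<N$, the point $t+1$ contributes
$$p_{t+1}\,\ell(-\vartheta Z)\ge cL^{-6}e^{-t/L}e^{t/(2L)}\ge cL^{-6}e^{-L/2}.$$
If $t=N$, then $\eta Z\ge\eta Z_{N-1}\ge cL^{-6}e^{-L/2}$. ∎

**Proof of Theorem 4.** Take $L=\lceil\frac23\log k\rceil$, $n=k$, $b=2L$ and $\hat p_i=p_i$. For large $k$ there are at most $2k$ weak learners, and $L(2L+1)\le\log^2k$.

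At each of the first $k$ iterations, some $d_l$ is still unused. Its coordinate is independent of the current function and the label on the cube, so its edge is exactly $2L\omega>L\omega$. By Lemma 8(a), no $-\psi_j$ is selected.

Since $\ell(v)\ge-v$ and $f(*)=-Z+2L\sum_lw_l$, Lemma 8(b) and (12) give, for $j\le k$,
$$\mathcal E(f_j)-\mathcal E^*\ge cL^{-6}e^{-L/2}-2L\eta\sqrt k\,\|w\|_2+c\min\{\|w\|_2^2,\|w\|_2\}.$$
Here $L\eta\sqrt k=\mathcal O(L^{-5}e^{-L/4})$. Whatever $w$ is, the last two terms therefore sum to at least $-CL^{-10}e^{-L/2}$. Subtracting $\mathcal E(f^*)-\mathcal E^*\le2e^{-L}$ and using $e^{-L/2}\asymp k^{-1/3}$ proves the theorem. ∎

### 5.3 Proof of Theorem 5

Use the same construction with $L=\lceil\frac12\log m\rceil$, $n=\lfloor m/L\rfloor$ and $b=0$. The assertions about $f^*$ and the number of weak learners are immediate. We show that boosting must overfit the cube before it can undo the damage at $*$.

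Let $m'$ be the number of samples in the cube, and let $\xi_1,\dots,\xi_{m'}$ be their inputs multiplied by their labels. Conditionally on $m'$, these vectors are independent and uniform on $\{\pm1\}^n$. Let $\bar\xi$ be their mean.

All the masses $p_i$ are at least $cm^{-1/2}L^{-6}$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ we have $m'\ge m/2$ and the empirical masses satisfy the hypothesis of Lemma 8. With probability $1-o(1)$ we also have, for all $w\in\mathbb R^n$,
$$\|\bar\xi\|_2^2\asymp\frac1L,\qquad\frac1{m'}\sum_i\langle w,\xi_i\rangle^2\le2\|w\|_2^2,\qquad\frac1{m'}\sum_i\langle w,\xi_i\rangle_-\ge\frac{\|w\|_2}4, \tag{14}$$
where $v_-=\max\{-v,0\}$. These three statements hold for the following reasons.

- The variable $\|\bar\xi\|_2^2$ has mean $n/m'$ and variance at most $2n/m'^2$.
- An $m'\times n$ matrix of independent signs has norm at most $\sqrt{m'}+C\sqrt n$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1).
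- Hölder's inequality and the fourth moment bound give $\mathbb E\langle w,\xi\rangle_-\ge\|w\|_2/(2\sqrt3)$. By symmetrization and contraction, the expected largest deviation over unit vectors $w$ is $\mathcal O(\sqrt{n/m'})=o(1)$.

Fix a sample with these properties and any descent path. Put
$$F(w)=\frac1{m'}\sum_i\ell(\langle w,\xi_i\rangle).$$
The $d_l$ vanish off the cube, and the other weak learners vanish on it. Hence $F(w)$ itself never increases along the path. Since $\ell(v)\ge v_-$, (14) gives $\|w\|_2\le4F(0)=4\log2$ at all times.

Until some $-\psi_j$ is selected, we have $\ell(f(*))\ge Z$. Lemma 8(b) and (12) then give
$$\mathcal E(f_k)-\mathcal E^*\ge cL^{-6}e^{-L/2}. \tag{15}$$

Suppose that some $-\psi_j$ is selected. At that iteration, Lemma 8(a) bounds the edges of all the $\pm d_l$ by $2L\eta$. Thus
$$\|\nabla F(w)\|_2\le4L\eta\sqrt n=\mathcal O(L^{-5}).$$
The inequality $\ell(v)\le\log2-v/2+v^2/8$ and (14) give $F(\bar\xi)\le\log2-\|\bar\xi\|_2^2/4$. By convexity,
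$$F(w)\le F(\bar\xi)+\langle\nabla F(w),w-\bar\xi\rangle\le\log2-\|\bar\xi\|_2^2/8 .$$
This bound persists at all later iterations. On the other hand, convexity at the origin gives $F(w)\ge\log2-\|w\|_2\|\bar\xi\|_2/2$. So $\|w\|_2\ge\|\bar\xi\|_2/4$ from then on, and (12) yields $\mathcal E(f_k)-\mathcal E^*\ge c/L$.

Therefore (15) holds for every $k$. Subtracting $\mathcal E(f^*)-\mathcal E^*\le2e^{-L}$ and using $e^{-L/2}\asymp m^{-1/4}$ completes the proof. ∎
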